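# THE OUTLIER LIMIT OF ATOMICLIFT FOR BLIND SPIKES DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AtomicLift recovers $K$ spikes from $N=2f_c+1$ Fourier samples when the point spread function lies in a known $L$-dimensional subspace. Chi proposed an $\ell_1$ term to handle outliers and left its guarantees open. We determine, up to numerical constants, how many randomly located outliers this program corrects with its best weight. Let the spikes be separated by $2/f_c$, let the subspace have random Fourier rows, and let $N\gtrsim KL\log^4N$. The largest fraction of outliers that is corrected for all such signals is then of order $\min\{1,N/(K^2L^2)\}$. In particular, order $K^2L^2$ samples are necessary and sufficient for the program to correct a quarter of them. The lower bound is an explicit example on which every weight fails. The matching guarantee allows arbitrary spike amplitudes and adversarial outlier values.

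***Index Terms*—** blind spikes deconvolution, atomic norm, sparse outliers, lower bounds

## 1. INTRODUCTION

In blind spikes deconvolution, a spike train is observed through a low-pass filter that is itself unknown. An uncalibrated antenna array is a typical example. There, a faulty element or a narrowband interferer can replace a sample by an arbitrary value, so it matters how many such outliers an algorithm survives.

When the filter lies in a known subspace, the problem can be lifted to a linear one and solved by the convex program AtomicLift [1, 2]. The guarantees in [1, 2] ask for order $\mu K^2L^2$ samples up to logarithms, where $\mu$ is a coherence parameter. Without outliers this count was later reduced to nearly linear in $KL$, for random waveforms in [3] and by a different lifting in [4]. For outliers, [1] adds the $\ell_1$ norm of the residual to the objective, reports an experiment, and lists performance guarantees as future work.

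The closest theory concerns a known filter. Fernandez-Granda, Tang, Wang and Zheng [5] recover order $N/\log^2N$ spikes in the presence of as many randomly located outliers, assuming that spikes and outliers have random phases. For discrete Fourier-type measurements, [6, 7] correct a constant fraction of outliers when the signal has random signs. These results suggest that robustness should cost AtomicLift little.

We show that for worst-case signals the cost is quadratic. With a constant fraction of outliers, the count $\mu K^2L^2$ cannot be improved under the assumptions of [1], however the $\ell_1$ term is weighted. A small weight makes the program treat the signal as outliers, and a large weight makes it treat the outliers as signal. Our example uses the Dirac comb, familiar from uncertainty principles [8]. Unlike in [8], the outliers are not aligned with the comb: their locations are random and their nonzero values are irrelevant.

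We then prove a guarantee showing that these two obstructions give the correct order for Fourier rows and for random sign rows. The main difficulty is that a random trigonometric polynomial has peaks of relative height $\sqrt{\log N}$, which the usual estimates pass on to the final bound. We remove the peaks by truncating alternately in time and in frequency, in the spirit of [9, 10], and realize the corrections by a variant of Gross's golfing scheme [11] in which samples are overwritten. The other two ingredients adapt arguments of [12–14].

Section 2 sets up the model and Section 3 proves the lower bound. Section 4 gives the matching guarantee, whose key inequality is proved in Section 5. Section 6 concludes. We write $H_n\in\mathbb C^L$ for the $n$th row of a matrix $H$, taken as a column, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive numerical constants that may change between occurrences, and $\asymp$ means equality up to such constants.

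## 2. BACKGROUNDS

### 2.1. Model

Let $f_c$ be even, as in [2], and put $N=2f_c+1$ and $\mathbf c(\tau)=N^{-1/2}(e^{-i2\pi n\tau})_{|n|\le f_c}$. The lifted signal and the data are

$$Z^\star=\sum_k a_k\mathbf c(\tau_k)h^T,\qquad y=\mathcal X(Z^\star)+s,\qquad \mathcal X(Z)_n=b_n^TZ_n .$$

Here $h\in\mathbb C^L$ is a unit vector and the $b_n$ are the rows of the known matrix $B$. We call $Z^\star$ *admissible* if it has at most $K$ spikes, at wrap-around distance at least $2/f_c$ from each other. The outlier vector $s$ is supported in a set $\Omega$ that contains each index independently with probability $\rho$, independently of $B$.

The atomic norm $\|\cdot\|_{\mathcal A}$ has as its unit ball the convex hull of the atoms $\mathbf c(\tau)u^T$, $\|u\|=1$. We study the minimizers of

$$\Phi(Z)=\|Z\|_{\mathcal A}+\lambda\|y-\mathcal X(Z)\|_1,\qquad\lambda>0. \tag{1}$$

The program in [1, eq. (13)] has $\lambda=1$.

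As in [1], the rows are i.i.d. copies of a vector $b$ with $\mathbb Ebb^H=I_L$ and entries of modulus at most $\sqrt\mu$. Thus $\|b\|\le M:=\sqrt{\mu L}$. Two examples will be used.

- *Fourier rows:* $b=\sqrt\mu\,\chi\,(1,e^{i2\pi f},\dots,e^{i2\pi(L-1)f})^T$, with $f$ uniform on $[0,1]$ and $\chi$ an independent Bernoulli variable of mean $1/\mu$. The case $\mu=1$ is the example of [2], and is the one meant in the abstract.
- *Sign rows:* the entries are independent random signs, so $\mu=1$.

Bounding the rows of an atom, and expanding $H$ in the orthonormal basis $\{\mathbf c(m/N)\}$, gives

$$\sqrt N\max_n\|H_n\|\le\|H\|_{\mathcal A}\le\sqrt N\|H\|_F. \tag{2}$$

For $Y\in\mathbb C^{N\times L}$ let $\widehat Y(\tau)=\sum_nY_ne^{-i2\pi n\tau}$ and $\langle\widehat Y,H\rangle=\sqrt N\,\mathrm{Re}\sum_nY_n^TH_n$. Then $\langle\widehat Y,\mathbf c(\tau)u^T\rangle=\mathrm{Re}\,u^T\widehat Y(\tau)$, and

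$$\|H\|_{\mathcal A}=\max_{\sup_\tau\|\widehat Y(\tau)\|\le1}\langle\widehat Y,H\rangle,\qquad|\langle\widehat Y,H\rangle|\le\sqrt N\|\widehat Y\|_{L^2[0,1]}\|H\|_F. \tag{3}$$

### 2.2. Probabilistic tools

Throughout, $\zeta_n$ are independent random signs and $\xi_n$ are independent and uniform on $[-1,1]$. Besides symmetrization and Dudley's bound, we use the following facts; see [15, 16] where no other source is given.

**(T1)** Let $X_n\succeq0$ be independent $d\times d$ matrices with $\|X_n\|\le R$ and $\|\sum\mathbb EX_n\|\le m$. Then $\|\sum X_n\|\le8m+R\log(d/\eta)$ with probability at least $1-\eta$ [17]. For $d=1$, also $\mathbb P(\sum X_n\ge2m)\le e^{-m/(3R)}$, and $\mathbb P(\sum X_n\le m/2)\le e^{-m/(8R)}$ if $m$ is the mean.

**(T2)** A real $\ell$-Lipschitz function $f$ of $\xi$ has variance at most $\ell^2$, and $\mathbb P(f>\mathbb Ef+u)\le e^{-u^2/(2\ell^2)}$. This holds because $\xi$ is a contraction of a standard Gaussian vector.

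**(T3)** A seminorm of $\xi$ that is at most $1$ with probability at least $3/4$ has expectation at most $C$ [18]. By Jensen's inequality, its expectation at $\zeta$ is at most twice its expectation at $\xi$.

**(T4)** For bounded $V\subset\mathbb C^N$, $\mathbb E\sup_V\sum\zeta_n|v_n|\le2\sqrt2\,\mathbb E\sup_V|\sum\zeta_nv_n|$ [19]. The supremum on the left exceeds its mean by more than $C\sqrt u\sup_V\|v\|$ with probability at most $e^{-u}$.

**(T5)** Let $X=\sup_f|\sum_n(f_n-\mathbb Ef_n)|$, with independent summands, $|f_n|\le R$ and $\sum_n\mathbb Ef_n^2\le\sigma^2$. Then $X\le2\mathbb EX+C(\sigma\sqrt u+Ru)$ with probability at least $1-e^{-u}$.

**(T6)** (Dual Sudakov inequality.) The image of a Euclidean unit ball under $N$ functionals of norm at most $D$ is covered by $\exp(C\varepsilon^{-2}\log N)$ balls of $\ell_\infty$ radius $\varepsilon D$.

## 3. A LOWER BOUND FOR EVERY WEIGHT

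### 3.1. A necessary condition

**Proposition 1.** *If $Z^\star$ minimizes (1) and $s$ has support exactly $\Omega$, then*

$$\|Z^\star\|_{\mathcal A}\le\lambda\|\mathcal X(Z^\star)\|_1\qquad\text{and}\qquad\lambda\|B_\Omega\|_F\le\sqrt N.$$

*Proof.* The first inequality follows from $\Phi(Z^\star)\le\Phi(0)\le\lambda\|\mathcal X(Z^\star)\|_1+\lambda\|s\|_1$.

For the second, let $H_n=(s_n/|s_n|)\overline{b_n}$ on $\Omega$ and $H_n=0$ elsewhere. For small $\varepsilon>0$, adding $\varepsilon H$ to $Z^\star$ reduces the modulus of the $n$th residual by $\varepsilon\|b_n\|^2$, $n\in\Omega$. By (2),

$$\Phi(Z^\star+\varepsilon H)-\Phi(Z^\star)\le\varepsilon\|B_\Omega\|_F\big(\sqrt N-\lambda\|B_\Omega\|_F\big). \tag{4}$$

The left side is nonnegative. ∎

### 3.2. The example

**Theorem 1.** *Let $K\le f_c/2$, fix a unit vector $h$, and put $\gamma=\mathbb E|b^Th|$. Consider the admissible signal $Z^\star=\sum_{k=0}^{K-1}\mathbf c(k/K)h^T$.*

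*(a) With probability at least $1-e^{-N/(2\mu KL)}$, $Z^\star$ is not a minimizer of (1) for any $s$ and any $\lambda<K/(4\gamma\sqrt N)$.*

*(b) With probability at least $1-e^{-\rho N/(8\mu)}$, $Z^\star$ is not a minimizer for any $s$ with support exactly $\Omega$ and any $\lambda>\sqrt{2/(\rho L)}$.*

*On both events, and for $s$ as in (b), every weight fails as soon as $\rho>32\gamma^2N/(K^2L)$. For Fourier rows and a suitable $h$, this holds whenever*

$$N<\rho\,\mu K^2L^2/128. \tag{5}$$

*Proof.* We have $Z^\star_n=Kh/\sqrt N$ when $K$ divides $n$, and $Z^\star_n=0$ otherwise. Hence $\|Z^\star\|_{\mathcal A}=K$ by (2), and

$$\|\mathcal X(Z^\star)\|_1=\frac K{\sqrt N}\sum_{K\mid n}|b_n^Th|.$$

The sum has at most $2N/K$ terms, each bounded by $M$ and of mean $\gamma$. Also $\gamma\ge1/M$, since $1=\mathbb E|b^Th|^2\le M\gamma$. By (T1), $\|\mathcal X(Z^\star)\|_1\le4\gamma\sqrt N$ with the probability in (a), and $\|B_\Omega\|_F^2\ge\rho NL/2$ with the probability in (b). Proposition 1 gives both parts. The two ranges of $\lambda$ cover $(0,\infty)$ when $\rho>32\gamma^2N/(K^2L)$.

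For Fourier rows let $m=\lceil L/2\rceil$, and take $h$ proportional to the coefficients of $(1+z+\dots+z^{m-1})^2$. This polynomial has mean modulus $m$ on the unit circle. Its $2m-1$ coefficients sum to $m^2$, so their Euclidean norm is at least $m^{3/2}/\sqrt2$. Thus $\gamma\le2/\sqrt{\mu L}$, which gives (5). ∎

The events in Theorem 1 do not depend on $\lambda$. Choosing the weight from the data, or even from the true signal, therefore does not help.

## 4. A MATCHING GUARANTEE

### 4.1. Performance guarantee

Let $\beta$ be any number such that

$$\mathbb E\min\{|b^Tu|,\beta\}^2\ge\tfrac12\quad\text{for all unit vectors }u. \tag{6}$$

The value $\beta=\sqrt{\mu L}$ always qualifies. For sign rows $\beta=2$ qualifies, because $\mathbb E|b^Tu|^4\le3$ and $(x-4)_+\le x^2/16$. For $0<\delta\le1/2$ put

$$\Lambda=\log(N/\delta),\qquad\theta=\sqrt{\rho\,(L+\log(\mu/\delta))}+\Lambda^3\sqrt{\mu L/N}.$$

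We say that (1) *succeeds* if $Z^\star$ is its unique minimizer for every admissible $Z^\star$ and every $s$ supported in $\Omega$.

**Theorem 2.** *Let $\rho\le1/4$ and $N\ge C\mu KL\Lambda^4$. With probability at least $1-\delta$, the program (1) succeeds for every weight satisfying*

$$C\beta K/\sqrt N\le\lambda\le c/\theta .$$

The signal and the outlier values may be chosen after seeing $B$ and $\Omega$. Let $\rho^\star$ be the supremum of the rates $\rho\in[0,1/4]$ at which some weight succeeds with probability at least $0.99$.

**Corollary 1.** *Let $N\ge C\mu KL\log^4N$. Then*

$$\rho^\star\asymp\min\Big\{1,\frac N{\mu K^2L^2}\Big\}\quad\text{for Fourier rows with }\mu\le e^L,$$

$$\rho^\star\asymp\min\Big\{1,\frac N{K^2L}\Big\}\quad\text{for sign rows.}$$

*Proof.* Take $\delta=0.01$ and $\lambda=C\beta K/\sqrt N$, with the values of $\beta$ above. The second term of $\lambda\theta$ is at most $C\mu KL\Lambda^3/N$, which is small. The first is small when $\rho\le cN/(\beta^2K^2L)$, so Theorem 2 applies at these rates.

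Conversely, both ensembles have an $h$ with $\gamma\le2/\beta$. If $\rho>32\gamma^2N/(K^2L)$, then $\rho N/\mu\ge32(N/\mu KL)^2$. Both exceptional probabilities in Theorem 1 are then small, and every weight fails. ∎

The theorems also describe the weight $\lambda=1$ used in [1]. Take Fourier rows with $\mu=1$ and $N\ge CKL\log^6N$. If $N<K^2L/64$, that program fails with high probability even without outliers. If $N\ge CK^2L$, the largest rate it tolerates is of order $1/L$.

The case $L=\mu=1$ is a known filter, where $\rho^\star\asymp\min\{1,N/K^2\}$. Hence the random spike phases assumed in [5] cannot be replaced by arbitrary phases, under any weight.

### 4.2. Proof of Theorem 2

We combine three inequalities. Each holds for all $H\in\mathbb C^{N\times L}$ simultaneously, and $v$ stands for $\mathcal X(H)$.

**Proposition 2.** *If $f_c\ge128$ and $Z^\star$ is admissible, then*

$$\|Z^\star+H\|_{\mathcal A}-\|Z^\star\|_{\mathcal A}\ge c_1\|H\|_{\mathcal A}-C_1\sqrt K\|H\|_F$$

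*for numerical constants $c_1,C_1>0$.*

**Proposition 3.** *Fix $r>0$ with $r^2\ge C\mu L\Lambda^4/N$. With probability at least $1-\delta/2$,*

$$\|H\|_F\le r\|H\|_{\mathcal A}+\frac{4\beta}{r\sqrt N}\|v\|_1 .$$

**Proposition 4.** *Let $\rho\le1/4$ and $\mu L\le N$. With probability at least $1-\delta/2$,*

$$\|v_\Omega\|_1\le\tfrac25\|v\|_1+C\theta\|H\|_{\mathcal A}.$$

Take $r=c_1/(2C_1\sqrt K)$. The assumption on $N$ ensures that all three propositions apply. Since $\|s-v\|_1-\|s\|_1\ge\|v\|_1-2\|v_\Omega\|_1$, they give

$$\Phi(Z^\star+H)-\Phi(Z^\star)\ge\Big(\frac{c_1}2-C\lambda\theta\Big)\|H\|_{\mathcal A}+\Big(\frac\lambda5-\frac{C\beta K}{\sqrt N}\Big)\|v\|_1 .$$

This is positive for $H\ne0$ in the stated range of $\lambda$. ∎

### 4.3. Proof of Proposition 2

Use the variable $t=2f_c\tau$. The periodically extended support $\mathcal T\subset\mathbb R$ is 4-separated, and polynomials of degree $f_c$ have spectrum in $[-\pi,\pi]$. Put $d(t)=\min\{1,\operatorname{dist}(t,\mathcal T)\}$.

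Candès and Fernandez-Granda [12, Sec. 2] construct a polynomial $q$ of degree $f_c$ that equals $\overline{a_k}/|a_k|$ at the $k$th spike and satisfies $|q|\le1-cd^2$. It is a combination of the translates to the spikes of the squared Fejér kernel and of its $t$-derivative, with coefficients bounded by $C$. So $\int|q|\,dt\le CK$ over one period.

By (3), choose a polynomial $S$ with $\sup\|S\|\le1$ and $\langle S,H\rangle=\|H\|_{\mathcal A}$. We interpolate $S$ to first order on $\mathcal T$. Ingham's inequality [20] states that, for a 4-separated set,

$$\int_{-\pi/3}^{\pi/3}\Big|\sum_{x\in\mathcal T}\alpha_xe^{ix\omega}\Big|^2d\omega\ge c\sum_x|\alpha_x|^2 .$$

By duality there are functions $\varphi_x$, $x\in\mathcal T$, with spectrum in $[-\pi/3,\pi/3]$ and $|\varphi_x|,|\varphi_x'|\le C$, that equal $1$ at $x$ and vanish on the rest of $\mathcal T$. Choose them in one period and translate them to the others. Let $\psi$ be an even Schwartz function with spectrum in $[-\pi/3,\pi/3]$ and $\psi(0)=1$. Set

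$$G(t)=\sum_{x\in\mathcal T}\varphi_x(t)^2\psi(t-x)\big[S(x)+(S'(x)-2\varphi_x'(x)S(x))(t-x)\big].$$

Then $G$ is a polynomial of degree $f_c$, and $G=S$, $G'=S'$ on $\mathcal T$. Bernstein's inequality bounds $S'$, so $\|G(t)\|\le C\sum_x(1+|t-x|)^{-2}$. Therefore $\sup\|G\|\le C$ and $\int\|G\|\,dt\le CK$ over one period. Bernstein's inequality also bounds $(S-G)''$, whence $\|S-G\|\le Cd^2$.

For small $c_1$, the polynomial $q\overline h+c_1(S-G)$ is thus bounded by $1$. Pairing it with $Z^\star+H$ gives

$$\|Z^\star+H\|_{\mathcal A}\ge\sum_k|a_k|+c_1\|H\|_{\mathcal A}+\langle q\overline h-c_1G,H\rangle .$$

The first term is at least $\|Z^\star\|_{\mathcal A}$. The last has modulus at most $C\sqrt K\|H\|_F$ by (3), since $q\overline h-c_1G$ has squared $L^2[0,1]$ norm at most $CK/N$. ∎

### 4.4. Proof of Proposition 3

We apply the method of [14] to clipped measurements. Put $D=M/\sqrt N$, so that $\|v\|_\infty\le D$ when $\|H\|_{\mathcal A}\le1$.

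First fix $B$ and $1/N\le\varepsilon\le1$. Write such an $H$ as a convex combination of atoms and sample $m=\lceil C\varepsilon^{-2}\log N\rceil$ of them. By Hoeffding's inequality, some average $m^{-1}\sum_j\mathbf c(\tau_j)u_j^T$ has measurements within $\varepsilon D$ of $v$ in $\ell_\infty$. Rounding each $\tau_j$ to a multiple of $N^{-3}$ costs at most another $\varepsilon D$.

For each of the $N^{3m}$ choices of locations, the measurements are functionals of norm at most $D$ of the unit vector $(u_1,\dots,u_m)/\sqrt m$. By (T6), the image of the atomic unit ball therefore has $\ell_\infty$ entropy at most $C\varepsilon^{-2}\log^2N$ at radius $3\varepsilon D$.

Let $\mathcal H=\{H:\|H\|_{\mathcal A}\le1,\ \|H\|_F=r\}$, which we may assume nonempty. Define

$$f_n(H)=\min\{|v_n|,\beta/\sqrt N\}^2,\qquad X=\sup_{\mathcal H}\Big|\sum_n(f_n-\mathbb Ef_n)\Big|.$$

By (2), (6) and isotropy, $r^2/2\le\sum_n\mathbb Ef_n\le r^2$ on $\mathcal H$. Also

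$$\|f(H)-f(H')\|\le2\sqrt{r^2+X}\,\|v-v'\|_\infty .$$

Symmetrize and apply Dudley's bound down to $\varepsilon=1/N$, bounding the remainder by Cauchy–Schwarz. This gives

$$\mathbb EX\le CD\log^2N\,\sqrt{r^2+\mathbb EX}.$$

Hence $\mathbb EX\le r^2/16$. By (T5) with $R=D^2$ and $\sigma=Dr$, we have $X\le r^2/4$ with probability at least $1-\delta/2$. Then $r^2/4\le\sum_nf_n\le\beta\|v\|_1/\sqrt N$ on $\mathcal H$. If $\|H\|_F>r\|H\|_{\mathcal A}$, apply this to $rH/\|H\|_F$. Otherwise there is nothing to prove. ∎

## 5. CONTROLLING THE OUTLIERS

This section proves Proposition 4. We first work on the grid $\{m/N\}$, with the norm

$$\|Y\|_{\rm g}=\max_m\|\widehat Y(m/N)\|.$$

Parseval's identity reads $\|Y\|_F^2=N^{-1}\sum_m\|\widehat Y(m/N)\|^2$. In particular $\|Y\|_F\le\|Y\|_{\rm g}$.

### 5.1. Removing the peaks

The first lemma flattens a random polynomial by a small change in every coefficient.

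**Lemma 1.** *Let $W\in\mathbb C^{N\times L}$ satisfy $\max_n\|W_n\|\le a$, $\|W\|_F\le\sigma$ and $\|W\|\le\ell\le\sigma$. Let $0<\varepsilon\le1/(4L)$. With probability at least $1-\varepsilon$, one can write $\operatorname{diag}(\xi)W=A+R$ with*

$$\|A\|_{\rm g}\le C\big(\sigma+\ell\sqrt{\log(1/\varepsilon)}\big),\qquad\max_n\|R_n\|\le\varepsilon a,\qquad\|R\|_F\le\varepsilon\sigma .$$

*Proof.* For $k\ge0$ set

$$\ell_k=\varepsilon^k\ell,\quad a_k=\varepsilon^{k+2}a,\quad r_k=\tfrac12\varepsilon^{k+3}\ell_k,\quad t_k=m_k+\ell_k\sqrt{(8k+20)\log(1/\varepsilon)},$$

where $m_0=\sigma$ and $m_k=\sqrt{2L}\,\ell_k$ for $k\ge1$. Start from $Y^0=\operatorname{diag}(\xi)W$ and repeat three steps, with all projections taken in the Frobenius norm.

1. Let $A^k$ be the projection of $Y^k$ onto $\{\|A\|_{\rm g}\le t_k\}$.
2. Let $U^k$ be the projection of $Y^k-A^k$ onto $\{\|U\|_F\le r_k\}$.
3. Let $R^k$ be the projection of $U^k$ onto $\{\max_n\|R_n\|\le a_k\}$, and put $Y^{k+1}=U^k-R^k$.

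The projection onto a symmetric closed convex set is odd and 1-Lipschitz, and so is the identity minus that projection. Hence every $Y^k$ is an odd, $a$-Lipschitz function of $\xi$.

We claim that $\widehat{Y^k}(\tau)$ is $\ell_k$-Lipschitz in $\xi$. For $k=0$ this follows from $\|W\|\le\ell$. For every $\xi$, the matrix $Y^{k+1}$ has at most $r_k^2/a_k^2$ nonzero rows, so a difference of two of its values has at most twice as many. By Cauchy–Schwarz, $\widehat{Y^{k+1}}(\tau)$ has Lipschitz constant at most $\sqrt2\,ar_k/a_k\le\ell_{k+1}$.

By oddness, the $2L$ real coordinates of $\widehat{Y^k}(\tau)$ are centered. So (T2) gives $\mathbb E\|\widehat{Y^k}(\tau)\|\le m_k$ for $k\ge1$. The same bound for $k=0$ follows from independence. Step 1 truncates each grid value separately, so integrating the tail in (T2) yields

$$\mathbb E\|Y^k-A^k\|_F^2=\frac1N\sum_m\mathbb E\big(\|\widehat{Y^k}(m/N)\|-t_k\big)_+^2\le2\ell_k^2\varepsilon^{4k+10}.$$

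By Markov's inequality, step 2 changes its input with probability at most $8\varepsilon^{2k+4}$. These probabilities sum to at most $\varepsilon$.

If step 2 never changes its input, then $Y^k=A^k+R^k+Y^{k+1}$ for all $k$. As $\|Y^{k+1}\|_F\le r_k\to0$, we obtain $Y^0=\sum A^k+\sum R^k$. Finally, $\sum_{k\ge1}t_k\le C\ell$, $\sum a_k\le\varepsilon a$ and $\sum r_k\le\varepsilon\sigma$. ∎

**Lemma 2.** *Let $W$ have independent centered rows with $\|W_n\|\le a$ and $\mathbb E\|W\|_F^2\le\sigma^2$. Let $0<\varepsilon\le1/(4L)$ and $0<\nu<1$. With probability at least $1-\nu$, $W$ lies in $(C/\nu)\mathcal K$, where*

$$\mathcal K=\big\{A+R:\ \|A\|_{\rm g}\le\sigma\sqrt{\log(1/\varepsilon)},\ \max_n\|R_n\|\le\varepsilon a,\ \|R\|_F\le\varepsilon\sigma\big\}.$$

*Proof.* Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$, and put $\omega=\max\{1,\|W\|_F/\sigma\}$. Given $W$, apply Lemma 1 to $W/\omega$ with $\ell=\sigma$. By (T3), $\mathbb E_\zeta\|\operatorname{diag}(\zeta)W\|_{\mathcal K}\le C\omega$. Symmetrization gives $\mathbb E\|W\|_{\mathcal K}\le C\mathbb E\omega\le C$, and Markov's inequality finishes the proof. ∎

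### 5.2. Realizing the correction

The rows of $R$ are arbitrary vectors, whereas the measurements only allow multiples of $b_n$. Moreover, $R$ depends on $B$. We address both points by generating $B$ gradually and overwriting some of its rows at each stage.

**Lemma 3.** *Fix a set $\Sigma$ of indices and $0<\eta\le c_2/(\mu L)$, where $c_2$ is a small numerical constant. With probability at least $1-8\eta$ over $B$ and $\xi$, there is $z\in\mathbb C^N$ with $\|z\|_\infty\le\eta$ and*

$$\|\operatorname{diag}(1_\Sigma\xi+z)B\|_{\rm g}\le4T,\qquad T:=C\Big(\sqrt{|\Sigma|\,(L+\log(1/\eta))}+M\log(1/\eta)\Big).$$

*Proof.* Let $p_k=\eta^{4k}$ for $k\ge1$. Let $J$ contain each index independently with probability $1/(2\prod_k(1-p_k))$. Draw $B^0$ with the law of $B$. At stage $k$, replace each row independently, with probability $p_k$, by a fresh copy of $b$. Call the result $B^k$.

Almost surely there are only finitely many replacements. The final matrix has the law of $B$ and is independent of $\xi$, $J$ and the pattern of replacements, so we take it as $B$. The set $J'$ of indices in $J$ that are never replaced is a uniformly random subset, independent of $(B,\xi)$.

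We construct $q^k$ with $\|q^k\|_\infty\le1$ such that $P^k=\operatorname{diag}(q^k)B^k$ splits as $A^k+R^k$, with

$$\|A^k\|_{\rm g}\le(2-2^{-k})T,\qquad\max_n\|R_n^k\|\le p_{k+1}^2M,\qquad\|R^k\|_F\le p_{k+1}^2T. \tag{7}$$

These bounds imply $\|P^k\|_F\le3T$.

*Initial stage.* Put $q^0=1_{\Sigma\cap J}\xi$ and $W=\operatorname{diag}(1_{\Sigma\cap J})B^0$. By (T1), with probability at least $1-\eta$,

$$\|W\|_F^2\le C\big(L|\Sigma|+M^2\log(1/\eta)\big),\qquad\|W\|^2\le C\big(|\Sigma|+M^2\log(1/\eta)\big).$$

Lemma 1 with $a=M$ and $\varepsilon=\eta^8$ then gives (7) for $k=0$, except with probability $\eta^8$.

*Stage $k\ge1$.* Condition on the past, assume (7) for $k-1$, and write $p=p_k$. A row that is kept retains its coefficient. If row $n$ is replaced by $b$, set

$$q_n^k=-\frac{1-p}p\,b^HR_n^{k-1}.$$

This has modulus at most $pM^2\le\eta/2$. By isotropy,

$$\mathbb EP^k=(1-p)P^{k-1}-(1-p)R^{k-1}=(1-p)A^{k-1}.$$

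The matrix $W=P^k-\mathbb EP^k$ has independent centered rows of norm at most $2M$, and

$$\mathbb E\|W\|_F^2\le\mathbb E\|P^k-P^{k-1}\|_F^2\le2p\|P^{k-1}\|_F^2+\frac{2M^2}p\|R^{k-1}\|_F^2\le20pT^2 .$$

Apply Lemma 2 with $\sigma=5\eta^{2k}T$, $\varepsilon=\eta^{20k}$ and $\nu=\eta^k$. Except with probability $\eta^k$, we have $W=A'+R^k$ with

$$\|A'\|_{\rm g}\le C\eta^kT\sqrt{k\log(1/\eta)},\qquad\max_n\|R^k_n\|\le C\eta^{19k}M,\qquad\|R^k\|_F\le C\eta^{21k}T .$$

For small $c_2$, this gives (7) with $A^k=(1-p)A^{k-1}+A'$. To make the choices measurable, take at each stage the valid splitting with the least $\|R^k\|_F$.

*Conclusion.* All stages succeed with probability at least $1-4\eta$. Since $P^k$ is eventually constant and $R^k\to0$, we then have

$$\|\operatorname{diag}(1_{\Sigma\cap J'}\xi+z')B\|_{\rm g}\le2T\quad\text{for some }\|z'\|_\infty\le\eta/2 .$$

The complement of $J'$ has the same joint law with $(B,\xi)$, so the same statement holds for it with the same probability. Adding the two proves the lemma. ∎

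### 5.3. From the grid to the circle

Let $\Omega'$ be an independent copy of $\Omega$, and let $\Sigma$ be their symmetric difference. Let $\alpha\le c_2$ be a small numerical constant, fixed in Section 5.4. Only constants written $C_\alpha$ depend on it.

Partition the indices by their distance from the edge of the band:

$$I_l=\Big\{n:\ 2^{-l}<\frac{f_c+1-|n|}{f_c+1}\le2^{1-l}\Big\},\qquad1\le l\le1+\log_2(f_c+1).$$

Then $|I_l|\le4N2^{-l}$. With $m=\lceil2^{-l}(f_c+1)\rceil$, the window $w_n=\min\{1,(f_c+1-|n|)/m\}$ equals $1$ on $I_l$. Its kernel $\kappa(\tau)=N^{-1}\sum_nw_ne^{-i2\pi n\tau}$ satisfies, for $|\tau|\le1/2$,

$$|\kappa(\tau)|=\frac{|\sin(\pi m\tau)\sin(\pi(N+1-m)\tau)|}{Nm\sin^2(\pi\tau)}\le\min\Big\{1,\frac1{N|\tau|},\frac1{Nm\tau^2}\Big\}.$$

Thus $\sum_j|\kappa(\tau-j/N)|\le Cl$. The polynomial of $\operatorname{diag}(w)Y$ equals $\sum_j\kappa(\tau-j/N)\widehat Y(j/N)$, so it is bounded by $Cl\|Y\|_{\rm g}$ on the whole circle.

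Put $\eta_l=\alpha\delta2^{-l}/(\mu L)$, so that $\log(1/\eta_l)\le C_\alpha\Lambda$. By (T1), $|\Sigma\cap I_l|\le C\rho N2^{-l}+\log(1/\eta_l)$ except with probability $\eta_l$. Apply Lemma 3 to $\Sigma\cap I_l$, multiply by the window, and pair with $H$. Except with probability $9\eta_l$, (3) gives for all $H$

$$\Big|\sum_{n\in\Sigma\cap I_l}\xi_nv_n\Big|\le\eta_l\|v\|_1+C_\alpha l\Big(\sqrt{\rho2^{-l}\big(L+l+\log(\mu/\delta)\big)}+\frac{M\Lambda}{\sqrt N}\Big)\|H\|_{\mathcal A}.$$

Summing over $l$, we find that with probability at least $1-9\alpha\delta$,

$$\Big|\sum_{n\in\Sigma}\xi_nv_n\Big|\le\alpha\|v\|_1+C_\alpha\theta\|H\|_{\mathcal A}\quad\text{for all }H. \tag{8}$$

### 5.4. Proof of Proposition 4

We may write $1_\Omega-1_{\Omega'}=1_\Sigma\zeta$, with $\zeta$ independent of $(\Sigma,B)$. Define

$$V=\{v=\mathcal X(H):\ \alpha\|v\|_1+C_\alpha\theta\|H\|_{\mathcal A}\le1\}.$$

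By Markov's inequality, outside a set of pairs $(\Sigma,B)$ of probability $36\alpha\delta$, the bound (8) holds with conditional probability at least $3/4$. For such pairs, (T3) and (T4) give

$$\mathbb E_\zeta\sup_V\sum_{n\in\Sigma}\zeta_n|v_n|\le C.$$

By (T1), $\|B_\Sigma\|^2\le16\rho N+M^2\log(L/(\alpha\delta))$ except with probability $\alpha\delta$. Checking atoms shows that $\|v_\Sigma\|\le N^{-1/2}\|B_\Sigma\|\|H\|_{\mathcal A}$. After enlarging $C_\alpha$, we therefore have $\sup_V\|v_\Sigma\|^2\le1/\log(16/\delta)$.

Now apply the deviation bound in (T4) with $u=\log(16/\delta)$. Except with total probability $37\alpha\delta+\delta/16$,

$$\|v_\Omega\|_1-\|v_{\Omega'}\|_1\le C_3\big(\alpha\|v\|_1+C_\alpha\theta\|H\|_{\mathcal A}\big)\quad\text{for all }H, \tag{9}$$

where $C_3$ does not depend on $\alpha$. Fix $\alpha=\min\{c_2,1/600,1/(15C_3)\}$. Then (9) fails with probability at most $\delta/8$.

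Suppose that for given $(\Omega,B)$ some $H$ satisfies

$$\|v_\Omega\|_1>\tfrac25\|v\|_1+C_3C_\alpha\theta\|H\|_{\mathcal A}. \tag{10}$$

Since $\rho\le1/4$, Markov's inequality gives $\|v_{\Omega'}\|_1\le\frac13\|v\|_1$ for this $H$ with conditional probability at least $1/4$. In that case (9) fails, because $\frac25-\frac13=\frac1{15}$. Hence the probability that some $H$ satisfies (10) is at most $\delta/2$. ∎

## 6. CONCLUSIONS

For Fourier rows with $\mu\le e^L$, separation $2/f_c$ and $N\gtrsim\mu KL\log^4N$, optimally weighted AtomicLift corrects randomly located outliers up to a rate of order $\min\{1,N/(\mu K^2L^2)\}$, and no further in the worst case over signals. Under the assumptions of [1], the quadratic sample count is therefore unavoidable for this program at a constant outlier rate.

The lower bound concerns the program (1) and does not exclude better algorithms. For general row distributions, the two theorems can differ through the gap between $\beta$ and $1/\gamma$ and through the term $\log\mu$. We leave these questions open.
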